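\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
{\theorembodyfont{\upshape}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{examp}[thm]{Example}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ol}{\overline}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\eop}{\hfill$\square$\bigskip}
\begin{document}

\begin{center}
\textbf{SOBOLEV AND SARD THEOREMS FOR THE TWO TYPES OF AT-POINT REGULARITY. APPLICATIONS TO CONVEX OPTIMIZATION}
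\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} A multifunction with closed convex graph is metrically regular over the interior of its range, and never over the boundary. We determine how much at-point regularity survives on the boundary for $F+A$, where $F:\R^n\rightrightarrows\R^m$ is any such multifunction and $A$ is almost any matrix. The constant of hemiregularity relative to the range is $p$-integrable for every $p<3$, so that the inverse is a Sobolev map there. The values at which hemiregularity of order $q$ fails have Hausdorff dimension at most $\min\{m+1-2/q,\ m-4+3q\}$. For subregularity the bound is $\min\{m+1-1/q,\ m-1\}$. A single $F$ attains both bounds, whenever they are positive, and excludes $p=3$. In particular, the solution of any convex program with generic linear terms is a $W^{1,p}_{\rm loc}$ function of the right-hand side for all $p<3$.}

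\bigskip

\section{Introduction}

The starting point of this paper is \cite{ADS}, where the regularity properties of a multifunction at a point are sorted into two triads. The first type consists of openness at a point, pseudocalmness of the inverse and metric hemiregularity. The second consists of linear pseudo-openness, calmness of the inverse and metric subregularity. The purpose of \cite{ADS} is to let these properties take the place of regularity around a point in implicit multifunction theorems and in vector optimization. They enter there as hypotheses, which are unstable under perturbation and hard to verify (see \cite{CFK}, \cite{GK}). One case where nothing has to be verified is discussed in \cite[Section 2.3]{ADS}: a linear operator between finite dimensional spaces is subregular, surjective or not. We ask what remains of this for nonlinear mappings. Where around-point regularity fails, how often does each of the two types hold, and with what constants?

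We answer this question for multifunctions with closed convex graph. By the Robinson--Ursescu theorem, their around-point regularity fails exactly over the boundary of the range. These boundary values are the ones met in optimization: optimal values, Pareto values, and right-hand sides without a Slater point. Sard theorems for metric regularity, such as \cite{Iof}, discard them altogether. Error bounds at such values are known for particular classes of cones (\cite{Stu}, \cite{Lou}, \cite{LLP}). For general convex data, the theory of monotone operators gives differentiability of solutions at almost every parameter and bounded variation (\cite{Mig}, \cite{AA}; see also \cite{DL}). In geometric language, the inverse of the multifunction over the boundary of its range is a shadow boundary of the graph. By the theorems of Ewald, Larman and Rogers \cite{ELR} and Zalgaller \cite{Zal}, almost every shadow boundary is the graph of a continuous function. Its measure is studied in \cite{Ste} and in the joint work with Larman and Mani contained in \cite{Jot}. These are the closest earlier results known to us.

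Our results concern $F+A$, for an arbitrary closed convex $F:\R^n\rightrightarrows\R^m$ and almost every matrix $A$, and they fall under three themes. The first is regularity at linear rate. We prove that the constant of type I, taken relative to the range and on a neighborhood which does not shrink with the point, is locally in $L^p$ on the boundary for every $p<3$. Hence the inverse is of class $W^{1,p}_{\rm loc}$ there, with an exponent independent of the dimensions. The second theme is a Sard theorem for each type. The values at which regularity of order $q\in(0,1)$ fails have Hausdorff dimension at most
\begin{equation}\label{DD}
\begin{aligned}
D_\I(q)&:=\min\{m+1-2/q,\ m-4+3q\}&&\text{for type I},\\
D_\II(q)&:=\min\{m+1-1/q,\ m-1\}&&\text{for type II}.
\end{aligned}
\end{equation}
These statements form Theorem \ref{main}. The third theme is their exactness (Theorem \ref{sharp}). Thus the two types obey different laws, and the law of the first type changes at $q=2/3$.

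The bound for type II is a localized form of the argument of \cite{ELR}, based on the regions of Macbeath \cite{Mac}. Type I needs two further tools: a count of these regions weighted by curvature, and a pointwise bound for the calmness constant by a strong maximal function. The extremal multifunction comes from a random construction and Baire's theorem. Category arguments were applied to shadow boundaries in \cite{Zam}, and to pointwise exponents of convex functions in \cite{BS}.

The last section draws the consequences for parametric convex programs, for solid vector optimization, and for the linear form of sum-stability suggested in \cite[Section 3.3]{ADS}.

\section{Preliminaries}

All spaces are Euclidean. Throughout, $m\ge2$ and $k:=m-1$. We write $B(x,r)$ and $D(x,r)$ for open and closed balls, and $d(x,M)$ for the distance to a set, with $d(x,\emptyset)=\infty$. Hausdorff dimension is denoted by $\dim$, and an inequality $\dim M\le s$ with $s<0$ means that $M=\emptyset$. The numbers $1,\frac12,\frac14,\dots$ are called dyadic. The positive constants $c$ and $C$ may change from line to line.

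\subsection{Around-point regularity}

A multifunction $H:\R^n\rightrightarrows\R^m$ is called closed convex if its graph $\Gr H$ is nonempty, closed and convex. Its range is $\im H$, and its set of boundary values is
\[
Y(H):=\im H\cap\bd\im H.
\]

\begin{pr}[\cite{Rob}, \cite{Urs}]\label{RU}
Let $H$ be closed convex and $(\ol x,\ol y)\in\Gr H$. There is $L>0$ such that $d(x,H^{-1}(y))\le Ld(y,H(x))$ for all $(x,y)$ near $(\ol x,\ol y)$ if and only if $\ol y\notin Y(H)$.
\end{pr}

\subsection{At-point regularity: types I and II}

At a boundary value, the first type can only hold relative to the range.

\begin{df}
Let $q\in(0,1]$ and $(\ol x,\ol y)\in\Gr H$.

(i) $H$ is relatively hemiregular of order $q$ at $(\ol x,\ol y)$ if, for some $L>0$,
\[
d(\ol x,H^{-1}(y))\le L|y-\ol y|^q\quad\text{for all }y\in\im H\text{ near }\ol y.
\]

(ii) $H$ is metrically subregular of order $q$ at $(\ol x,\ol y)$ if, for some $L>0$,
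\[
d(x,H^{-1}(\ol y))\le L\,d(\ol y,H(x))^q\quad\text{for all }x\text{ near }\ol x.
\]

The set of those $\ol y$ for which (i), respectively (ii), fails at some $\ol x\in H^{-1}(\ol y)$ is denoted by $\Sigma_\I(H,q)$, respectively $\Sigma_\II(H,q)$.
\end{df}

For (ii), see \cite{Kru}. Both sets increase with $q$, and for closed convex $H$ they lie in $Y(H)$ by Proposition \ref{RU}. If $\Gr H$ is a ball, then (i) holds everywhere with $q=1$, whereas (ii) fails at all boundary values for $q>1/2$. So a general result at linear rate can be expected only for type I.

\subsection{Shadow boundaries}

A convex body is a compact convex set with nonempty interior, and $h_K$ is the support function of $K$. We refer to \cite{Sch} for standard facts. Let $S$ be the unit sphere of $\R^{m+1}$, with invariant probability $\sigma$. For $e\in S$, let $P_e$ be the orthogonal projection onto $e^\perp$. Given a convex body $K\subset\R^{m+1}$, we denote by $Y_e$ the boundary of $P_eK$ in $e^\perp$, and by
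\[
\Gamma_e:=K\cap P_e^{-1}(Y_e)
\]
the shadow boundary. It consists of the points of $K$ having an outer unit normal orthogonal to $e$.

A convex hypersurface in $\R^m$ has bi-Lipschitz charts, and its spaces $L^p$ and $W^{1,p}$ refer to the Hausdorff measure $\mathcal H^k$. If $|g(y')-g(y)|\le\kappa(y)|y'-y|$ for all $y,y'$, with $\kappa\in L^p$ and $p>1$, then the difference quotients of $g$ are bounded in $L^p$, so $g\in W^{1,p}_{\rm loc}$.

We shall use the signed distance
\[
\varphi(z):=\max_{u\in S}\,(\ip uz-h_K(u)).
\]
It is convex, $|\nabla\varphi|=1$ almost everywhere, and $\varphi(x+\xi)\le|\xi|$ for $x\in K$. If $u$ is an outer unit normal at $x\in K$, then $\varphi(z)\ge\ip u{z-x}$. The Laplacian $\Delta\varphi$ is a nonnegative measure, and for compact $E$,
\begin{equation}\label{second}
\int_E\big(\varphi(z+v)+\varphi(z-v)-2\varphi(z)\big)\,dz\le|v|^2\,\Delta\varphi(E+[-v,v]).
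\end{equation}
For smooth convex functions this follows from Taylor's formula, and in general by mollification.

\begin{lm}\label{shell}
There are $C,\eta_0>0$, depending on $K$, such that for $0\le r\le1$ and $0<\eta\le\eta_0$ both the volume and the $\Delta\varphi$-measure of $\{|\varphi-r|\le\eta\}$ are at most $C\eta$.
\end{lm}

\pf We may assume $\varphi(0)=-\rho<0$. Let $a(s)$ be the surface area of $K_s:=\{\varphi\le s\}$. For $-\rho<s<s'$, convexity gives $K_s\subset K_{s'}\subset\frac{s'+\rho}{s+\rho}K_s$. So $a$ is nondecreasing and Lipschitz on $[-\rho/2,2]$, and the volume bound follows from the coarea formula. Let $\chi$ be the trapezoidal function equal to $1$ on $[r-\eta,r+\eta]$ and supported by $[r-2\eta,r+2\eta]$. Then
\[
\int\chi(\varphi)\,d\Delta\varphi=-\int\chi'(s)a(s)\,ds\le a(r+2\eta)-a(r-2\eta)\le C\eta,
\]
which is the second bound.\eop

\section{Main results}

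The material is arranged in four parts:
\begin{itemize}
\item we count the places where a convex body in $\R^{m+1}$ has a long chord close to its shadow boundary;
\item for the same bodies, we estimate the calmness constant of the shadow boundary;
\item we transfer both estimates to multifunctions, in any dimension;
\item we show that the resulting exponents are exact.
\end{itemize}

\subsection{Chords near the shadow boundary}

Let $K\subset\R^{m+1}$ be a convex body and $e\in S$. We call $(x,x')\in\Gamma_e\times K$ a \emph{$(t,\delta)$-pair} with base $P_ex$ if
\[
|\ip{x'-x}e|\ge2t,\qquad|P_e(x'-x)|\le\delta.
\]
Let $N_\II(t,\delta)$ be the largest number of such pairs whose bases are at mutual distances at least $2t$. Define $N_\I(t,\delta)$ in the same way, requiring also $x'\in\Gamma_e$. All the conditions are closed, so these numbers are upper semicontinuous in $(K,e)$.

The next lemma is an integral substitute for the cap covering of \cite{ELR}, which allows an arbitrary measure.

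\begin{lm}\label{mac}
Let $L\subset\R^{m+1}$ be a convex body, $\mu$ a finite Borel measure and $t>0$. For $z\in\inte L$ put $M(z):=\{v\mid z\pm v\in L,\ |v|\le t\}$. There is a Borel function $\Phi\ge0$ on $S$, with $\int\Phi\,d\sigma\le C_mt^{-m-1}\mu(L)$, which has the following property. If $z_1,\dots,z_l\in\inte L$ are at mutual distances greater than $t$ and
\begin{equation}\label{maccond}
te\in M(z_i),\qquad\mu\big(z_i+\tfrac12M(z_i)\big)\ge\vol M(z_i)\qquad(1\le i\le l),
\end{equation}
then $l\le\Phi(e)$.
\end{lm}

\pf Let $y=z+w/2$ with $w\in M(z)$. The identities
\[
y\pm\tfrac12v=\tfrac12(z+w)+\tfrac12(z\pm v),\qquad z\pm\tfrac23v=\tfrac23(y\pm v)+\tfrac13(z-w)
\]
show that $\frac12M(z)\subset M(y)\subset\frac32M(z)$. Define
\[
\Phi(e):=\Big(\frac32\Big)^{m+1}\int_{\inte L}\frac{\mathbf 1_{2M(y)}(te)}{\vol M(y)}\,d\mu(y).
\]
The sets $z_i+\frac12M(z_i)$ are disjoint, and each contributes at least $1$ to $\Phi(e)$. Since $2M(y)$ is star-shaped, $\sigma\{e\mid te\in2M(y)\}\le\vol(2M(y))/\vol D(0,t)$. Fubini's theorem gives the bound for $\int\Phi\,d\sigma$.\eop

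\begin{pr}\label{count}
For almost every $e\in S$ the following holds: for all rational $a>1$ and $\eta>0$, and all sufficiently small dyadic $t$,
\begin{equation}\label{NN}
N_\II(t,t^a)\le t^{a-m-1-\eta},\qquad N_\I(t,t^a)\le t^{2a-m-1-\eta}.
\end{equation}
For every such $e$, the projection $P_e$ is injective on $\Gamma_e$.
\end{pr}

\pf The last assertion follows by taking $a=m+3$ and $\eta=1$, which forces $N_\II(t,t^a)=0$. By Markov's inequality and the Borel--Cantelli lemma, (\ref{NN}) follows once we show that, for $\delta$ small and $16\delta\le t$,
\begin{equation}\label{EN}
\int N_\II(t,\delta)\,d\sigma\le\frac{C\delta}{t^{m+1}},\qquad
\int N_\I(t,\delta)\,d\sigma\le\frac{C\delta^2\log(1/\delta)}{t^{m+1}}.
\end{equation}
For a $(t,\delta)$-pair write $x'-x=se+w$ with $w\perp e$, and choose an outer unit normal $u\perp e$ at $x$.

For the first bound, put $L:=\{\varphi\le2\delta\}$ and $z:=x+se/2$. At the points $z\pm se/2$, which are $x'-w$ and $x$, we have $\varphi\le\delta$. Thus $z\in\inte L$ and $te\in M(z)$. Also $\varphi(z)\ge\ip u{z-x}=0$, so convexity gives $|\varphi|\le2\delta$ on $z+M(z)$. Hence (\ref{maccond}) holds when $\mu$ is $2^{m+1}$ times the Lebesgue measure restricted to $\{|\varphi|\le2\delta\}$. Since $P_ez$ is the base of the pair, Lemmas \ref{shell} and \ref{mac} give the first bound.

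For the second one, let $u'\perp e$ be an outer unit normal at $x'$ and put $\gamma:=|u'-u|$. As $\ip uw\le0\le\ip{u'}w$, we have
\begin{equation}\label{uw}
|\ip uw|+|\ip{u'}w|\le\gamma\delta.
\end{equation}
Let $r$ be the largest dyadic number with $r\gamma\le8\delta$, and set $\varepsilon:=\delta^2/r$. Then $r>2\delta$, $\gamma\delta\le8\varepsilon$ and $r\gamma^2\le64\varepsilon$. Moreover, $r\gamma>4\delta$ unless $r=1$. Define
\[
\ol u:=\frac{u+u'}2,\quad v:=r\,\frac{u'-u}2,\quad z:=\frac{x+x'}2+r\ol u,\quad L_r:=\{\varphi\le r+128\varepsilon\}.
\]
Here $\ol u\perp v$, $|\ol u|^2=\ip u{\ol u}=1-\gamma^2/4$ and $|v|\le4\delta$. We get
\begin{gather*}
\varphi(z\pm se/2)\le|r\ol u\mp w/2|\le r+3\varepsilon,\qquad
\varphi(z\pm4v)\le r\sqrt{1+4\gamma^2}\le r+128\varepsilon,\\
r-20\varepsilon\le\ip u{z-x}\le\varphi(z)\le r|\ol u|\le r-r\gamma^2/8.
\end{gather*}
So $z\in\inte L_r$, the set $M(z)$ formed with $L_r$ contains $te$ and $4v$, and by convexity
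\begin{equation}\label{osc}
r-168\varepsilon\le\varphi\le r+128\varepsilon\quad\text{on }z+M(z).
\end{equation}
If $r=1$, let $\mu_r$ be $2^{m+1}$ times the Lebesgue measure restricted to $\{|\varphi-r|\le168\varepsilon\}$. Then (\ref{maccond}) holds.

Suppose $r<1$. The lower bounds for $\varphi$ given by $u$ and $u'$, together with (\ref{uw}), yield $\varphi(z-v)+\varphi(z+v)\ge2r-\gamma\delta/2$. Hence
\[
\varphi(z+v)+\varphi(z-v)-2\varphi(z)\ge r\gamma^2/4-\gamma\delta/2\ge\gamma\delta/2\ge2\varepsilon.
\]
Put $\lambda:=1/2400$. By convexity and (\ref{osc}), a shift by an element of $\lambda M(z)$ changes the value of $\varphi$ at a point of $z+\frac12M(z)$ by at most $600\lambda\varepsilon$. So the second difference with step $v$ is at least $\varepsilon$ throughout $z+\lambda M(z)$, and (\ref{second}) gives
\[
\varepsilon\lambda^{m+1}\vol M(z)\le16\delta^2\,\Delta\varphi\big(z+\tfrac12M(z)\big).
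\]
Thus (\ref{maccond}) holds for $\mu_r:=16\lambda^{-m-1}r\,\Delta\varphi$ restricted to $\{|\varphi-r|\le168\varepsilon\}$.

In both cases $L_r$ and $\mu_r$ are independent of $e$ and of the pair, and $\mu_r$ has mass at most $Cr\varepsilon=C\delta^2$ by Lemma \ref{shell}. Next, $P_ez$ is within $9\delta/2$ of $P_ex+ru$. By monotonicity of the normals of $P_eK$, the points $P_ex+ru$ belonging to two pairs with the same $r$ are at least as far apart as the bases. The corresponding points $z$ are therefore at distance at least $2t-9\delta>t$. We apply Lemma \ref{mac} and add over the $O(\log(1/\delta))$ values of $r$.\eop

\subsection{Integrability of the calmness constant}

The following lemma says that a large displacement of a partial minimizer must be paid for by curvature in the parameter, at places where the partial derivative is still small.

\begin{lm}\label{curv}
Let $f=f(s,b)$ be a $C^2$ function on $\R\times\R^k$ with positive definite Hessian. Suppose that $\partial_sf$ vanishes at the two points $\pm(1,\beta)$, where $|\beta|\le1$. Then there is $\gamma>0$ such that
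\[
\int_{\{|s|\le1/2,\ |b|\le10,\ |\partial_sf|\le\gamma\}}\Delta_bf\,ds\,db\ge c_k\gamma,
\]
where $c_k>0$ depends only on $k$.
\end{lm}

\pf Subtracting an affine function of $b$, we arrange that the gradients at $\pm(1,\beta)$ are $(0,\pm\lambda)$ and that the two values of $f$ add up to $0$. By the gradient inequality these values lie in $[-|\lambda|,|\lambda|]$, and
\begin{equation}\label{fb}
f(s,b)\ge|\ip\lambda b|-2|\lambda|\ \text{ everywhere},\qquad f(s,s\beta)\le|\lambda|\ \text{ for }|s|\le1.
\end{equation}
Let $G>0$ be the larger of $|\lambda|$ and $\max\{|\nabla_bf|\mid|s|\le1/2,\ |b|\le1\}$, and put $\gamma:=66G$. If $|s|\le1/2$, $|b|\le10$ and $|\nabla_bf(s,b)|\le2G$, the monotonicity of $\nabla f$, tested against both points, gives $|\partial_sf(s,b)|\le\gamma$.

Suppose that the integral is at most $\eta G$. Then for some $|s_0|\le1/2$ the function $g:=f(s_0,\cdot)$ satisfies
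\[
\int_{B(0,10)\cap\{|\nabla g|\le2G\}}\Delta g\le\eta G.
\]
Let $\omega$ be the mean of $\nabla g$ over $B(0,1)$, so that $|\omega|\le G$, and set $\chi:=\min\{G,|\nabla g-\omega|\}$. By convexity, the norm of the Hessian of $g$ is at most $\Delta g$. Hence $\int_{B(0,10)}|\nabla\chi|\le\eta G$, and the Poincar\'e inequality for $\nabla g$ gives $\int_{B(0,1)}\chi\le C\eta G$. The Poincar\'e inequality for $\chi$ then gives $\int_{B(0,10)}\chi\le C\eta G$.

Let $|b|\le9$ and $\zeta:=\nabla g(b)-\omega$. By monotonicity, $|\nabla g(b+h)-\omega|\ge|\zeta|/2$ whenever $\ip h\zeta\ge|h||\zeta|/2$. Integrating over such $h$ in the unit ball, we find $\min\{G,|\zeta|/2\}\le C\eta G$. So, if $\eta$ is small,
\[
|\nabla g-\omega|\le\varepsilon:=2C\eta G\quad\text{on }D(0,9).
\]
For unit vectors $\xi$, this and (\ref{fb}) imply
\[
8|\ip\lambda\xi|-\tfrac52|\lambda|\le g(s_0\beta+8\xi)\le|\lambda|+8\ip\omega\xi+8\varepsilon.
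\]
Averaging over two opposite vectors $\xi$ parallel to $\lambda$ gives $|\lambda|\le2\varepsilon$. Taking $\xi$ opposite to $\omega$ then gives $|\omega|\le2\varepsilon$. Thus $g\le26\varepsilon$ on $D(s_0\beta,8)$.

The convex hull of $\{s_0\}\times D(s_0\beta,8)$ and $\pm(1,\beta)$ contains $[-\frac12,\frac12]\times D(0,2)$. On this set we therefore have $-4\varepsilon\le f\le26\varepsilon$. By convexity, $G\le30\varepsilon=60C\eta G$. This is impossible when $\eta$ is below a constant depending only on $k$.\eop

For a convex body $K\subset\R^{m+1}$, $e\in S$ and $y\in Y_e$, put
\begin{equation}\label{kappa}
\kappa_{K,e}(y):=\sup\Big\{\frac{|x'-x|}{|P_e(x'-x)|}\ \Big|\ x,x'\in\Gamma_e,\ x'\ne x,\ P_ex=y\Big\}\in[0,\infty].
\end{equation}

\begin{pr}\label{Lp}
For almost every $e\in S$, one has $\kappa_{K,e}\in L^p(Y_e)$ for all $p<3$.
\end{pr}

\pf It is enough to treat a fixed $p\in(2,3)$.

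\emph{Smooth functions.} Let $f\in C^2(\R^m)$ have positive definite Hessian, let $R>0$, and set $U:=B(0,12R)$. For a unit vector $v\in\R^m$, let $\pi$ be the orthogonal projection onto $v^\perp$. The map $z\mapsto(\pi z,\partial_vf(z))$ is injective, with Jacobian $\partial_v^2f$. Define $w$ on $v^\perp\times\R$ by
\[
w(\pi z,\partial_vf(z)):=\Delta f(z)/\partial_v^2f(z)\quad(z\in U),
\]
and by $0$ elsewhere. Let $\mathcal Mw(b,\tau)$ be the supremum of the means of $w$ over the sets $D(b,\rho)\times[\tau-\gamma,\tau+\gamma]$, where $\rho,\gamma>0$. We claim that
\begin{equation}\label{max}
\ip{z'-z}v^2\le C\,\mathcal Mw(\pi z,\tau)\,|\pi(z'-z)|^2
\end{equation}
for distinct $z,z'\in B(0,R)$ with $\partial_vf(z)=\partial_vf(z')=\tau$.

Put $2t:=|\ip{z'-z}v|$ and $2\delta:=|\pi(z'-z)|>0$. We may assume $t>0$. Apply Lemma \ref{curv} to
\[
(s,b)\mapsto f\big(\tfrac12(z+z')+tsv+\delta b\big)-\tau ts,
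\]
and write the number it provides as $t\gamma$. The region of integration corresponds to a subset of $U$. Changing variables, we see that the integral of $w$ over $D(\pi z,11\delta)\times[\tau-\gamma,\tau+\gamma]$ is at least $c_k\gamma t^2\delta^{k-2}$. This proves (\ref{max}).

The operator $\mathcal M$ is dominated by a composition of two Hardy--Littlewood maximal operators, so it is bounded on $L^{p/2}$ (as in \cite{JMZ}). If $v_1$ is a unit eigenvector for the largest eigenvalue of the Hessian, then $\partial_v^2f\ge m^{-1}\ip v{v_1}^2\Delta f$. Since $p<3$, the function $|\ip v{v_1}|^{2-p}$ is integrable over the sphere. Consequently
\begin{equation}\label{three}
\iiint(\mathcal Mw)^{p/2}\,db\,d\tau\,dv
\le C\int\!\!\int_U(\Delta f)^{p/2}(\partial_v^2f)^{1-p/2}\,dz\,dv\le C\int_U\Delta f.
\end{equation}

\emph{Lipschitz convex functions.} For such an $f$, let $f_l$ be the sum of $|\cdot|^2/l$ and a mollification of $f$ at scale $1/l$, and let $w_l$ correspond to $f_l$. The integrals $\int_U\Delta f_l$ are bounded, by the divergence theorem. By (\ref{three}) and Fatou's lemma, for almost every $(v,\tau)$ the function
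\[
\Lambda(b):=\liminf_{l\to\infty}\big(C\mathcal Mw_l(b,\tau)\big)^{1/2}
\]
belongs to $L^p(v^\perp)$. Suppose that each of two distinct points $z,z'\in B(0,R)$ is the only minimizer of $f-\tau\ip v\cdot$ on its line parallel to $v$. The minimizers for $f_l$ on these lines then exist for large $l$ and converge to $z$ and $z'$. So (\ref{max}) gives
\begin{equation}\label{Lam}
|z'-z|\le(1+\Lambda(\pi z))\,|\pi(z'-z)|.
\end{equation}

\emph{Convex bodies.} Cover $\bd K$ by finitely many bounded open sets $O$, in each of which $K$ coincides, in suitable orthonormal coordinates, with the epigraph of a Lipschitz convex function $f$ on $\R^m$. In such a chart write $e=(v,\tau)/\sqrt{1+\tau^2}$. For almost every $e$, the preceding step applies in all the charts and, by Proposition \ref{count}, $P_e:\Gamma_e\to Y_e$ is a homeomorphism.

If $x=(z,f(z))\in\Gamma_e\cap O$, then $z$ minimizes $f-\tau\ip v\cdot$ on $z+\R v$. It is the only minimizer, because $\Gamma_e$ contains no segment parallel to $e$. The linear map $x\mapsto\pi z$ vanishes on $e$, so $\pi z$ is a Lipschitz function of $P_ex$. Conversely, $P_ex=P_e(\pi z,\psi)$, where the minimal value $\psi$ is a Lipschitz function of $\pi z$. So $P_ex\mapsto\pi z$ is bi-Lipschitz on $P_e(\Gamma_e\cap O)$. By (\ref{Lam}), the quotients in (\ref{kappa}) with $x,x'\in O$ are bounded by an $L^p$ function of $y$. For points $x,x'$ which lie in no common chart, $|x'-x|$ is bounded from below, and hence so is $|P_e(x'-x)|$.\eop

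\subsection{At-point regularity of linearly perturbed multifunctions}

We pass to higher codimension by adjoining one row to the matrix at a time.

\begin{pr}\label{compact}
Let $Z\subset\R^N$ be compact and convex, with $\dim Z\ge m+1$. For almost every $T\in\R^{m\times N}$, the set $T(Z)$ is a convex body, every $y\in Y:=\bd T(Z)$ has exactly one preimage $z(y)$ in $Z$, and the following hold.

(i) There is $\kappa\in\bigcap_{p<3}L^p(Y)$ such that $|z(y')-z(y)|\le\kappa(y)|y'-y|$ for all $y,y'\in Y$.

(ii) For $q\in(0,1)$, let $E_\I(q)$ and $E_\II(q)$ be the sets of those $y\in Y$ for which $|z-z(y)|/|Tz-y|^q$ is unbounded as $z\ne z(y)$ runs through $z(Y)$ and through $Z$, respectively. Then $\dim E_\I(q)\le D_\I(q)$ and $\dim E_\II(q)\le D_\II(q)$.
\end{pr}

\pf Let $e_0$ be the last coordinate vector of $\R^{m+1}$. Call $Q\in\R^{(m+1)\times N}$ good if $K=Q(Z)$ is a convex body and the conclusions of Propositions \ref{count} and \ref{Lp} hold for $(K,e_0)$.

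The good matrices form a Borel set. Indeed, $N_\I$ and $N_\II$ are upper semicontinuous in $K$. Adding $1/j$ to the denominator in (\ref{kappa}) represents $\kappa_{K,e_0}$, extended by $0$, as an increasing limit of upper semicontinuous functions of $(K,y)$. Finally, the surface measure of $P_{e_0}K$ depends weakly continuously on $K$.

For almost every $Q$, the set $Q(Z)$ is a convex body. For such a $Q$, the two propositions show that $OQ$ is good for almost every orthogonal matrix $O$. The standard Gaussian measure is invariant under $Q\mapsto OQ$, so almost every $Q$ is good. By Fubini's theorem, for almost every $T$ there are linearly independent rows $g_1,\dots,g_N$ such that all the matrices $Q_i:=\binom T{g_i}$ are good. Fix such a $T$.

Each $g_i$ is constant on the preimage of $y\in Y$, so this preimage is a point. Assertion (i) holds with $\kappa:=C\sum_i\kappa_{Q_i(Z),e_0}$.

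Let $y\in E_\II(q)$, and let the quotient in (ii) tend to infinity along a sequence $(z_j)$. Then $Tz_j\to y$, and $z_j\to z(y)$ by compactness. For some $i$ we have $|g_i(z_j-z(y))|\ge c|z_j-z(y)|$ along a subsequence. Fix a rational $a\in(1,1/q)$. It follows that $y$ is the base of a $(t,t^a)$-pair of $Q_i(Z)$ for infinitely many dyadic $t$. By (\ref{NN}), for small $t$ all these bases are covered by at most $Nt^{a-m-1-\eta}$ balls of radius $2t$. Summing over $t$, we get $\dim E_\II(q)\le m+1-a+\eta$. Now let $a\to1/q$ and $\eta\to0$, and recall that $\dim Y=m-1$. The same argument with $N_\I$ gives $\dim E_\I(q)\le m+1-2/q$.

If $y\in E_\I(q)$, there are points $y'\in Y$, at arbitrarily small distances $\delta>0$ from $y$, with $|z(y')-z(y)|\ge\delta^q$. By (i) and the triangle inequality, $\kappa\ge\delta^{q-1}/3$ on the whole of $Y\cap B(y,\delta)$. So the finite measure $\kappa^p\mathcal H^k$ gives this ball a mass of at least $c\delta^{k-p(1-q)}$. The Vitali covering lemma yields $\dim E_\I(q)\le k-p(1-q)$, and this tends to $m-4+3q$ as $p\to3$.\eop

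If $\dim\Gr F\le m$, then for almost every $A$ the map $(x,y)\mapsto Ax+y$ is injective on the affine hull of $\Gr F$. In that case $(F+A)^{-1}$ is the restriction of an affine map, and both types of regularity hold everywhere at linear rate. Our main theorem covers all the other cases.

\begin{thm}\label{main}
Let $F:\R^n\rightrightarrows\R^m$ be closed convex, with $\dim\Gr F\ge m+1$. For almost every $A\in\R^{m\times n}$, the multifunction $H:=F+A$ has the following properties.

(i) $Y(H)$ is a relatively open part of a convex hypersurface, and $H^{-1}(y)$ is a single point $x(y)$ for $y\in Y(H)$. Each point of $Y(H)$ has a neighborhood $W$ in $\R^m$ such that
\begin{equation}\label{hemi}
d(x(\ol y),H^{-1}(y))\le\kappa(\ol y)\,|y-\ol y|\qquad(\ol y\in Y(H)\cap W,\ y\in\im H\cap W),
\end{equation}
where $\kappa\in L^p(Y(H)\cap W)$ for all $p<3$. In particular, $x(\cdot)\in W^{1,p}_{\rm loc}(Y(H))$ for $1\le p<3$.

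(ii) For every $q\in(0,1)$,
\[
\dim\Sigma_\I(H,q)\le D_\I(q)=\begin{cases}m+1-2/q,&q\le2/3,\\ m-4+3q,&q\ge2/3.\end{cases}
\]

(iii) For every $q\in(0,1)$, one has $\dim\Sigma_\II(H,q)\le D_\II(q)$.
\end{thm}

\pf Put $Z:=\Gr F$ and $Z_j:=Z\cap D(0,j)$. Almost every $T$ satisfies the conclusions of Proposition \ref{compact} for all large integers $j$. These conclusions are unaffected if $T$ is multiplied on the left by an invertible matrix $J$, and $(J,A)\mapsto J[A\ \ \mathrm{Id}]$ is a diffeomorphism onto an open set of matrices. Hence they hold for $T(x,y):=Ax+y$, for almost every $A$. For this $T$ we have $\im H=T(Z)$, and $H^{-1}(y)$ is the projection of $Z\cap T^{-1}(y)$ onto $\R^n$.

Let $y_0=Tz_0\in Y(H)$ with $z_0\in Z$, and take a large $j\ge|z_0|+1$. Then $y_0\in\bd T(Z_j)$, so $z_0$ is its only preimage in $Z_j$. By compactness, $|Tz-y_0|\ge c>0$ for all $z\in Z$ with $|z-z_0|=1$. By convexity the same holds when $|z-z_0|\ge1$. Thus $Z$ and $Z_j$ have the same fibers over $W:=B(y_0,c)$. In particular, $Y(H)\cap W=\bd T(Z_j)\cap W$, and the first sentence of (i) follows. We now use the notation of Proposition \ref{compact} for $Z_j$.

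Let $\ol y\in Y(H)\cap W$. Every $y\ne\ol y$ in $T(Z_j)$ can be written as $\ol y+\lambda(y'-\ol y)$, with $y'\in\bd T(Z_j)$ and $0<\lambda\le1$. The point $z(\ol y)+\lambda(z(y')-z(\ol y))$ is a preimage of $y$. This gives (\ref{hemi}). Since $\lambda\le\lambda^q$, it also gives $\Sigma_\I(H,q)\cap W\subset E_\I(q)$.

If $\ol y\notin E_\II(q)$, then $|x-x(\ol y)|\le L|y-\ol y|^q$ for all $(x,y)\in\Gr H$ with $y\in W$. With a larger $L$, this remains true for $y\notin W$ and $x$ near $x(\ol y)$. So $\Sigma_\II(H,q)\cap W\subset E_\II(q)$. Countably many sets $W$ cover $Y(H)$, and (ii) and (iii) follow.\eop

\subsection{Exactness of the exponents}

We need a family of pairs of directions which is well distributed with respect to every $e$ at once.

\begin{lm}\label{net}
Given $\theta\in(0,1)$ and $\eta>0$, there is $c>0$ with the following property. For every small $t>0$ there is a finite set $\mathcal P$ of orthonormal pairs $(u,w)$ in $\R^{m+1}$, with first components at mutual distances at least $t$, such that for all orthonormal $e,u_0$ and all dyadic $\varrho\le1$ and $\beta\le1/16$:

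(a) if $(\varrho/t)^k\beta\ge t^{-\eta}$, then some pair of $\mathcal P$ satisfies
\begin{equation}\label{pa}
|u-u_0|\le\varrho,\qquad|\ip ue|\le\theta\beta t;
\end{equation}

(b) if $(\varrho/t)^k\beta^2\ge t^{-\eta}$, then at least $c(\varrho/t)^k\beta^2$ pairs of $\mathcal P$ satisfy both (\ref{pa}) and $\beta<\ip we<2\beta$.
\end{lm}

\pf Either hypothesis forces $\beta\ge t^k$ and $\varrho\ge t^{1-\eta/k}$. Take a Poisson process on the manifold of orthonormal pairs, with intensity $t^{-m}$ times the invariant probability. Keep the pairs whose first component is at distance at least $t$ from all the other first components.

Fix $e,u_0,\varrho,\beta$. Choose at least $c(\varrho/t)^k$ points of $S\cap e^\perp\cap D(u_0,\varrho/2)$ at mutual distances greater than $4t$. For each of them, consider the following event: exactly one pair of the process has its first component within $2t$ of the point, this component is within $t$ of it, and $|\ip ue|\le\theta\beta t/2$. In case (b) require also $\frac54\beta\le\ip we\le\frac74\beta$. Such a pair is kept.

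These events are independent. Each has probability at least $c\beta$ in case (a), and at least $c\beta^2$ in case (b). By Chernoff's bound, at least half the expected number of them occur, except with probability $\exp(-ct^{-\eta})$. For small $t$ we can therefore arrange this simultaneously for all admissible $\varrho,\beta$ and all $(e,u_0)$ in a $t^{k+2}$-net, since the number of cases is polynomial in $1/t$. The margins left in the inequalities take care of the remaining $(e,u_0)$.\eop

The next lemma is a version of the Cantor construction used for Jarn\'{\i}k's theorem (see \cite{Fal}).

\begin{lm}\label{mass}
Let $Y$ be the boundary of a convex body in $\R^m$, let $0<s<k$, and let $U_1\supset U_2\supset\cdots$ be relatively open in $Y$. Suppose that for every $j$ there is $\rho\in(0,1/j)$ such that, for each $y\in Y$, some probability measure $\nu$ with compact support in $U_j\cap D(y,\rho)$ satisfies
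\begin{equation}\label{nu}
\sup_{z,r}r^{-k}\nu(B(z,r))<\infty,\qquad\sup_{z,r}r^{-s}\nu(B(z,r))\le j^{-1}\rho^{-k}.
\end{equation}
Then $\dim\bigcap_jU_j\ge s$.
\end{lm}

\pf Starting with the normalized surface measure, we construct probabilities $\mu_i$ on $Y$ with $\mu_i(B(z,r))\le\min\{L_ir^k,C_ir^s\}$ and $C_i\ge1$. Given $\mu_i$, take a large $j=j_{i+1}$ and the corresponding $\rho$. Split $Y$ into finitely many Borel sets of diameter at most $\rho$. Redistribute the mass of each according to the measure $\nu$ attached to one of its points. This defines $\mu_{i+1}$, with $L_{i+1}<\infty$, and no mass moves by more than $2\rho$. Therefore
\[
\mu_{i+1}(B(z,r))\le\begin{cases}
L_i(3\rho)^kj^{-1}\rho^{-k}r^s,&r\le\rho,\\
L_i(3r)^k\le3^kL_i\rho^{(k-s)/2}r^s,&\rho<r\le\sqrt\rho,\\
C_i(1+2\sqrt\rho)^sr^s,&r>\sqrt\rho.
\end{cases}
\]
For $j$ large we can take $C_{i+1}=C_i+2^{-i}$. If the indices $j_i$ grow fast enough, all later supports stay in a compact neighborhood of the support of $\mu_i$ contained in $U_{j_i}$. A weak limit point $\mu$ is then carried by $\bigcap_jU_j$ and satisfies $\mu(B(z,r))\le Cr^s$. The mass distribution principle gives the conclusion.\eop

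\begin{thm}\label{sharp}
For all $n\ge1$ and $m\ge2$ there is $F:\R^n\rightrightarrows\R^m$, with compact convex graph of dimension $m+1$, such that the following hold for every $A\in\R^{m\times n}$ and $H:=F+A$.

(i) $H^{-1}$ is single-valued on $Y(H)$, but does not belong to $W^{1,3}(Y(H))$.

(ii) $\dim\Sigma_\I(H,q)\ge D_\I(q)$ for $2/(m+1)<q<1$.

(iii) $\dim\Sigma_\II(H,q)\ge D_\II(q)$ for $1/(m+1)<q<1$.

For $n=1$, all the convex bodies in a residual set are graphs of such multifunctions.
\end{thm}

\pf It suffices to treat $n=1$, since $F$ can be taken empty off a coordinate axis. Let $\Gr F=K$ be a strictly convex body in $\R^{m+1}$. Then $P_e:\Gamma_e\to Y_e$ has a continuous inverse $x_e$ for every $e$. If $e$ spans the kernel of $T(x,y)=Ax+y$, then $T$ is $P_e$ followed by an isomorphism, and $(x,y)\mapsto(x,T(x,y))$ is an isomorphism as well. Hence (i) means that $x_e\notin W^{1,3}(Y_e)$. For (iii) it is enough to bound from below the dimension of $\bigcap_jU_j$, where
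\[
U_j:=\{y\in Y_e\mid|z-x_e(y)|>j|P_ez-y|^q\text{ for some }z\in K\}.
\]
For (ii) we use the same sets with $z\in\Gamma_e$. In both cases they are open and decreasing. By monotonicity in $q$, we need only rational $q$.

Consider the following countably many properties of $K$, where $j\in\mathbb N$, $q$ is rational, and $s$ is a positive rational number less than $D_\I(q)$ or $D_\II(q)$, according to the type:
\begin{itemize}
\item[(A)] for every $e$, the hypothesis of Lemma \ref{mass} holds for the index $j$;
\item[(B)] for every $e$, either $x_e\notin W^{1,3}(Y_e)$ or $\int_{Y_e}|\nabla x_e|^3>j$.
\end{itemize}
Strictly convex bodies form a residual set for the Hausdorff metric \cite{Klee}, and smooth bodies with positive curvature are dense. Fix one of the properties and a smooth body $K_0$ with positive curvature. By Baire's theorem, it remains to find bodies $K_1$, arbitrarily close to $K_0$, such that every strictly convex $K$ near $K_1$ has this property. Below, $t$ is sufficiently small, and the constants do not depend on $t,e,\beta,\varrho$.

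\emph{Step 1: attaching discs.} Let $x_0(u)$ be the point of $K_0$ with outer unit normal $u$. The map $x_0$ is bi-Lipschitz, and there are $\rho_1,\rho_2>0$ with
\[
\rho_1|v-u|^2\le h_{K_0}(v)-\ip v{x_0(u)}\le\rho_2|v-u|^2\qquad(u,v\in S).
\]
Fix $\theta>0$ small in terms of $K_0$, and take $\mathcal P$ from Lemma \ref{net}, with $\eta$ as specified in Steps 3 and 4. For $(u,w)\in\mathcal P$, let $D_u$ be the disc of center $a_u:=x_0(u)+\theta t^2u$ and radius $\theta t$ which is
\begin{itemize}
\item $k$-dimensional and orthogonal to $u$ and $w$, for (B) and for (A) of type I (Case I);
\item $m$-dimensional and orthogonal to $u$, for (A) of type II (Case II).
\end{itemize}
The centers are more than $2\theta t$ apart. Let $K_1$ be the convex hull of $K_0$ and the discs. Then
\begin{equation}\label{supp}
h_{K_1}(v)=h_{D_u}(v)\quad\text{if }v\in S,\ |v-u|\le4\theta t.
\end{equation}
Indeed, $\ip v{a_u}\ge h_{K_0}(v)-16\rho_2\theta^2t^2+\theta t^2/2\ge h_{K_0}(v)$. For any other first component $\tilde u$ we have $\ell:=|v-\tilde u|\ge t/2$, so
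\[
h_{D_{\tilde u}}(v)\le h_{K_0}(v)-\rho_1\ell^2+\theta t^2+\theta t\ell\le h_{K_0}(v).
\]
From now on, $K$ is any strictly convex body within $\varepsilon:=t^{k+4}$ of $K_1$.

\emph{Step 2: patches.} Fix $e$. Take a pair $(u,w)$ given by Lemma \ref{net}, by part (b) in Case I and by part (a) in Case II. Write $a:=a_u$, and note that $\varepsilon\le\beta t^4$.

In Case I, let $u'$ be the unit vector in the direction of $u-\frac{\ip ue}{\ip we}w$. Then $u'\perp e$ and $|u'-u|\le\theta t$. Complete it to an orthonormal basis $u',w'$ of the span of $u,w$, with $\beta':=\ip{w'}e\in[\beta,3\beta]$. Thus $w'=\beta'e+\sqrt{1-\beta'^2}\,\xi$, where $\xi$ is a unit vector orthogonal to $e$ and $u'$. Applying (\ref{supp}) to the directions of $u'\pm\theta tw'$, we get
\begin{equation}\label{wedge}
\ip{u'}{z-a}+\theta t\,|\ip{w'}{z-a}|\le2\varepsilon\qquad(z\in K).
\end{equation}
The set $E:=P_eD_u$ is an ellipsoid, with one semiaxis $\theta\beta't$ along $\xi$ and $k-1$ semiaxes $\theta t$.

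In Case II, let $u':=P_eu/|P_eu|$, so that $|u'-u|\le2\theta\beta t$. Let $E:=P_e(D_u\cap(a+e^\perp))$, which is a $k$-dimensional ball of radius $\theta t$.

In both cases $E$ lies in the hyperplane $\ip{u'}{y-a}=0$ of $e^\perp$, and by (\ref{supp}) we have $\ip{u'}{y-a}\le2\beta t^2$ on $P_eK$. Denote by $E_\lambda$ the concentric copy of $E$ with ratio $\lambda$. A ball of fixed radius rolls inside $K_0$, so $P_eK_1$ contains the point $P_ea-2cu'$, and hence the cylinder $E_{1/2}-[0,c]u'$. For $y_0\in E_{1/3}$, the ball of $e^\perp$ with center $y_0-2\varepsilon u'$ and radius $2\varepsilon$ lies in this cylinder. Its center is therefore interior to $P_eK$. Consequently $Y_e$ contains a graph
\[
\psi(y_0):=y_0+\tau(y_0)u'\quad(y_0\in E_{1/3}),\qquad-2\varepsilon\le\tau\le2\beta t^2.
\]
Since $\tau$ is concave, these bounds make it $1$-Lipschitz on $E_{1/4}$. We call $\psi(E_{1/4})$ a \emph{patch}. Every point of $Y_e$ is within $Ct$ of some $P_ex_0(u_0)$ with $u_0\perp e$. By (\ref{pa}), there is a patch within distance $C\varrho$ of it.

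In Case I, (\ref{wedge}) gives $|\ip{w'}{x_e(\psi(y_0))-a}|\le4\varepsilon/(\theta t)$, that is,
\begin{equation}\label{slope}
\ip e{x_e(\psi(y_0))-a}=-\frac{\sqrt{1-\beta'^2}}{\beta'}\,\ip\xi{y_0-a}+O(t^3)\qquad(y_0\in E_{1/3}).
\end{equation}
Shifting $y_0$ by $\theta\beta't\,\xi/12$, we find for every point $y$ of the patch a point $y'\in Y_e$ with
\begin{equation}\label{badI}
|x_e(y')-x_e(y)|\ge ct,\qquad|y'-y|\le\beta t.
\end{equation}

In Case II, the unit vector $e'\in u^\perp$ nearest to $e$ satisfies $|P_ee'|\le\theta\beta t$. Given $y=\psi(y_0)$ in the patch, write $y_0=P_ez_0$ with $z_0\in D_u$ and $|z_0-a|\le\theta t/4$. Both points $z_0\pm\theta te'/2$ lie in $D_u$, hence within $\varepsilon$ of $K$. One of them is at distance at least $\theta t/2$ from $x_e(y)$. So there is $z\in K$ with
\begin{equation}\label{badII}
|z-x_e(y)|\ge ct,\qquad|P_ez-y|\le4\beta t^2.
\end{equation}

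\emph{Step 3: property (A).} In Case I, since $s<D_\I(q)$, we can choose $\alpha>0$ and $s'$ with
\[
q(1+\alpha)>1,\qquad s<s'<k-2\alpha,\qquad s(1+\alpha)<s'+\alpha(k-1).
\]
Indeed, in the limit $\alpha=1/q-1$, $s'=k-2\alpha$, the conditions on $s$ read $s<m+1-2/q$ and $s<m-4+3q$. In Case II, since $s<D_\II(q)$, we can choose $\alpha>0$ and $s'$ with
\[
q(2+\alpha)>1,\qquad s<s'<k-\alpha.
\]
Take dyadic $\beta$ and $\varrho$ within a factor $2$ of $t^\alpha$ and $t^{s'/k}$. Then Lemma \ref{net} applies with a small fixed $\eta$. By (\ref{badI}) or (\ref{badII}), the patches lie in $U_j$.

Let $\nu$ be the image under $\psi$ of the normalized Lebesgue measure of $E_{1/4}$. In Case I,
\[
\nu(B(z,r))\le C\min\{1,\ (r/t)^{k-1},\ \beta^{-1}(r/t)^k\}.
\]
The product of this bound and $r^{-s}$ is largest at $r=t$ or at $r=\beta t$. It is therefore at most
\[
C\max\{t^{-s},\ t^{\alpha(k-1)-s(1+\alpha)}\}=o(t^{-s'}).
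\]
In Case II, $\nu(B(z,r))\le C\min\{1,(r/t)^k\}$, and the product is at most $Ct^{-s}=o(t^{-s'})$. So (\ref{nu}) holds with $\rho=C\varrho$ when $t$ is small.

\emph{Step 4: property (B).} Take $\eta=1/2$, $\varrho=1$ and any dyadic $\beta\in[t^{1/4},1/16]$. Lemma \ref{net}(b) provides at least $ct^{-k}\beta^2$ patches. Suppose that $x_e\in W^{1,3}(Y_e)$. By (\ref{slope}), $x_e\circ\psi$ changes by at least $ct$ along each chord of $E_{1/4}$ which is parallel to $\xi$ and meets $E_{1/8}$. These chords have length at most $C\beta t$. By H\"older's inequality, the integral of $|\nabla x_e|^3$ over the patch is at least
\[
c\,t^{k-1}\,t^3(\beta t)^{-2}=c\,t^k\beta^{-2}.
\]
Different values of $\beta$ use different pairs. The patches of different pairs are disjoint, because (\ref{slope}) gives $|x_e-a_u|\le\theta t$ on the patch. Hence $\int_{Y_e}|\nabla x_e|^3\ge c\log(1/t)>j$ for small $t$.\eop

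\begin{rmk}
For this $F$ and almost every $A$, the two dimensions are equal to the numbers in (\ref{DD}) whenever these are positive. At the orders $q=2/(m+1)$ for type I and $q=1/(m+1)$ for type II, the bound is $0$. We do not decide whether the exceptional set must then be empty.
\end{rmk}

\section{Applications to optimization}

Let $f:\R^n\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $G:\R^n\rightrightarrows\R^k$ be closed convex, where $k\ge1$. For $A\in\R^{k\times n}$ and $v\in\R^n$, consider
\[
(P_b)\qquad\text{minimize }f(x)+\ip vx,\quad\text{subject to }b\in G(x)+Ax.
\]
This covers linear equations, convex inequalities and conic constraints. Let $\Omega$ be the interior of the set of those $b$ for which $(P_b)$ has a solution. The next result assumes no smoothness and no second-order condition.

\begin{thm}\label{prog}
For almost every $(A,v)$, the problem $(P_b)$ has a unique solution $x(b)$ for every $b\in\Omega$, and the following hold.

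(i) Each point of $\Omega$ has a neighborhood $V$ on which
\[
|x(b')-x(b)|\le\kappa(b)|b'-b|,\qquad\text{with }\kappa\in L^p(V)\text{ for all }p<3.
\]
In particular, $x(\cdot)\in W^{1,p}_{\rm loc}(\Omega)$ for $1\le p<3$.

(ii) For every $q\in(0,1)$, one has $|x(b')-x(b)|=O(|b'-b|^q)$ as $b'\to b$, for all $b\in\Omega$ outside a set of dimension at most $\min\{k+2-2/q,\ k-3+3q\}$.
\end{thm}

\pf Put $F(x):=G(x)\times\{r\in\R\mid r\ge f(x)\}$ and $H(x):=F(x)+(Ax,\ip vx)$, so that $m=k+1$. We may assume $\Gr F\ne\emptyset$. The optimal value $\vartheta$ is convex and finite on $\Omega$, hence locally Lipschitz there. Thus $b\mapsto(b,\vartheta(b))$ is a locally bi-Lipschitz map from $\Omega$ into $Y(H)$. The solution set of $(P_b)$ is $H^{-1}(b,\vartheta(b))$. It remains to apply Theorem \ref{main}, or the observation preceding it if $\dim\Gr F\le m$.\eop

The matrix has to be perturbed: a generic objective alone is not enough.

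\begin{examp}
Let $\varepsilon_i:=2^{-i^2}$, take the fixed constraint $x_2=b$ in $\R^2$, and let
\[
f(x_1,x_2):=\tfrac12x_1^2+\sum_{i\ge3}2^{-i}\,|x_2-2^{-i}-\varepsilon_ix_1|.
\]
Suppose $|v_1|\le1$. The optimality condition is $x_1=-v_1+\sum_j2^{-j}\varepsilon_js_j$, where $s_j$ is a subgradient of $|\cdot|$ at $b-2^{-j}-\varepsilon_jx_1$. For fixed $i$, it is satisfied when $s_i\in[-1,1]$ is arbitrary, $s_j$ is the sign of $2^{-i}-2^{-j}$ for $j\ne i$, and $b=2^{-i}+\varepsilon_ix_1$. So $x_1(\cdot)$ has slope $1/\varepsilon_i$ on an interval of length $2^{1-i}\varepsilon_i^2$ near $2^{-i}$. For $p>2$ we have $2^{1-i}\varepsilon_i^{2-p}\to\infty$. Hence, for all these $v$, the solution map is not of class $W^{1,p}$ near $0$ for any $p>2$.
\end{examp}

Now let $K\subset\R^m$ be a closed convex pointed cone with nonempty interior. Let $f:\R^n\to\R^m$ be continuous and $K$-convex, and let $X\subset\R^n$ be closed and convex, with more than one point. Put $f_A:=f+A$. A value $\ol y\in f_A(X)$ is weakly Pareto minimal if $(f_A(X)-\ol y)\cap(-\inte K)=\emptyset$.

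\begin{cor}
For almost every $A$, each weakly Pareto minimal value $\ol y$ is attained at a single point $x(\ol y)\in X$. Locally on the set of these values, $|x(y)-x(\ol y)|\le\kappa(\ol y)|y-\ol y|$, where $\kappa\in L^p(\mathcal H^{m-1})$ for all $p<3$. For every $r\ge2$, and all such $\ol y$ outside a set of dimension at most $m+1-r$, there is $c>0$ such that
\[
d(f_A(x)-\ol y,-K)\ge c\,|x-x(\ol y)|^r\quad\text{for all }x\in X\text{ near }x(\ol y).
\]
\end{cor}

\pf Apply Theorem \ref{main} to $F(x):=f(x)+K$ for $x\in X$, and $F(x):=\emptyset$ otherwise. If $\ol y$ is weakly Pareto minimal, then $\ol y-\inte K$ does not meet $\im H$, so $\ol y\in Y(H)$. The last inequality is subregularity of order $1/r$.\eop

Finally, a linear form of local sum-stability is proposed in \cite[Section 3.3]{ADS} as a way to control the terms of a sum. For constant convex multifunctions, such an estimate holds generically at almost every boundary point of the sum.

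\begin{cor}
Let $M,N\subset\R^m$ be closed and convex, with $\dim M+\dim N\ge m+1$. For almost every $A\in\R^{m\times m}$, every boundary point $\ol w$ of $M+AN$ which belongs to this set has a unique decomposition $\ol w=\ol y+A\ol x$ with $\ol y\in M$, $\ol x\in N$. Every $w\in M+AN$ near $\ol w$ has a decomposition $w=y+Ax$, with $y\in M$, $x\in N$ and
\[
|x-\ol x|+|y-\ol y|\le\kappa(\ol w)\,|w-\ol w|,
\]
where $\kappa\in L^p_{\rm loc}(\mathcal H^{m-1})$ for all $p<3$.
\end{cor}

\pf Apply Theorem \ref{main}(i) to the multifunction with graph $N\times M$, and use $|y-\ol y|\le|w-\ol w|+\|A\|\,|x-\ol x|$.\eop

\end{document}
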